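# A Short Proof of Ando's Characterization of Perfect $\{0,\pm1\}$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $\{0,\pm1\}$-matrix is perfect when its generalized set-packing polytope has only integral vertices. Ando showed that a non-reconverging reduced Horn matrix with no forced zero is perfect exactly when the transitive closure of its bidirected graph is perfect and every nontrivial strong biclique of this closure is a row. We give a short proof, valid for every $\{0,\pm1\}$-matrix whose polytope has a full-dimensional integer hull. It consists of one identity between slack functions and two inductions, and it uses no theorem on perfect graphs, undirected or bidirected.

## 1. Introduction

Let $A$ be a $\{0,\pm1\}$-matrix with column set $V=\{1,\dots,n\}$, $n\ge1$, and let $\mathrm n(A)$ be the vector that counts the negative entries of each row. Put

$$P(A)=\{x\mid x\in\mathbf R^V,\ \mathbf 0\le x\le\mathbf 1,\ Ax\le\mathbf 1-\mathrm n(A)\},\tag{1.1}$$

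and write $P_I(A)$ for the convex hull of the integral points of $P(A)$. Following Conforti, Cornuéjols and De Francesco [5], we call $A$ *perfect* if $P(A)=P_I(A)$. For matrices without negative entries there is a classical criterion.

**Theorem 1.1** (Chvátal [3], Fulkerson [6], Lovász [11]): *Given a $\{0,1\}$-matrix $A$, join two columns when some row has a $1$ in both. Then $A$ is perfect if and only if the resulting graph is perfect and each of its maximal cliques with at least two vertices is the support of a row.* □

For signed matrices, the criteria of [5] and of Guenin [7] pass to auxiliary $\{0,1\}$-matrices, and that of Boros and Čepek [2] passes to an auxiliary undirected graph. Ando [1, Theorem 4.3] obtained a direct counterpart of Theorem 1.1 for non-reconverging reduced Horn matrices with no forced zero, in which the graph is bidirected and strong bicliques replace maximal cliques. His proof rests on three substantial results: the facet theorem of Johnson and Padberg [10], and the theorems of Sewell [12] and of Ikebe and Tamura [8] comparing a bidirected graph with its underlying graph. See [9] and [14] for later work on this subject.

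The aim of this note is to prove Ando's theorem without these three results and without Theorem 1.1. We make no reduction to an unsigned problem. Instead we ask which integral affine functions, nonnegative on the integral points of $P(A)$, are sums of slacks of biclique inequalities. When $P_I(A)$ is full-dimensional, the answers are as follows.

- The strong bicliques are those whose slack cannot be split further (Lemma 2.1).
- The bidirected graph is perfect exactly when all these functions are sums of biclique slacks (Lemma 2.2).
- The matrix is perfect exactly when they are all sums of slacks of its own constraints (Lemma 4.1).

The theorem follows by comparing the three statements. Beyond these lemmas, which we prove in full, only elementary linear programming is needed.

The ingredients have familiar sources. Adding two inequalities so that a variable cancels is resolution, which also underlies the completion of a matrix in [7]. The induction in Lemma 2.2 adapts Lovász's replication argument [11]. The one in Lemma 4.1 adapts the usual step of removing a clique that meets all maximum stable sets (cf. [6], [11]). It works because slacks take only the values $0$ and $1$, the property by which Sullivant [13] characterizes compressed polytopes. Our contribution is to carry out these arguments directly on signed slack functions, where the facet theorem and the passage to undirected graphs become unnecessary.

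Section 2 treats bidirected graphs. Section 3 checks that Ando's hypotheses give full dimension, and Section 4 proves the theorem. Section 5 is a supplement, not used in that proof, which shows that the definition of perfection used here agrees with the other two descriptions used in [1].

## 2. Perfect Bidirected Graphs

### 2.1. Bidirected graphs

The *literals* of a vertex $v\in V$ are the affine functions $x_v$ and $1-x_v$ on $\mathbf R^V$. The *complement* of a literal $p$ is $\bar p=1-p$. A set of literals is *consistent* if it contains no complementary pair.

We describe a bidirected graph $G$ on $V$ by reading a tail at $v$ as $x_v$ and a head at $v$ as $1-x_v$. An arc is then an unordered pair of literals $p,q$ with $q\ne\bar p$. We write $p\sim q$ and call $p$ and $q$ *adjacent*. A *solution* of $G$ is a point of $\{0,1\}^V$ at which $p+q\le1$ for every arc. Let $S$ be the set of solutions and $P_I(G)$ its convex hull.

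The graph is *transitively closed* if $p\sim r$, $\bar r\sim q$ and $q\neq\bar p$ imply $p\sim q$. Adding the arcs required by this rule until none is missing gives the *transitive closure* $G^*$. Each new inequality is the sum of two old ones, so the solutions do not change.

A row of $A$ determines the set $K$ consisting of $x_v$ for each entry $+1$ and $1-x_v$ for each entry $-1$, where $v$ is the column of the entry. We identify the row with $K$. Its inequality in (1.1) is $\sum_{p\in K}p\le1$. The *quadratic covering graph* $G_A$ joins two distinct literals when they lie in a common row. A $\{0,1\}$-point satisfies a row if and only if it satisfies all the arcs coming from that row. Hence

$$P_I(A)=P_I(G_A)=P_I(G_A^*).\tag{2.1}$$

**For the rest of this section, $G$ is transitively closed and $P_I(G)$ is full-dimensional.** Then:

(G1) Adjacent literals belong to different vertices.

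(G2) If $p\sim r$ and $\bar r\sim q$, then $p\sim q$.

Indeed, $p\sim p$ would force $p=0$ on $S$, and the case $q=\bar p$ of (G2) would force $p+r=1$ on $S$. Either would put $S$ in a hyperplane. Applying (G2) along a cycle would contradict (G1), so $G$ is acyclic, and thus *closed* in the terminology of [1].

### 2.2. Bicliques and their slacks

A *biclique* is a set $K$ of pairwise adjacent literals, possibly empty. It is *trivial* if $|K|=1$. It is *strong* if there is no vertex $v$ such that every member of $K$ is adjacent to $x_v$ or to $1-x_v$. By (G1), such a vertex would have no literal in $K$. The *slack* of $K$ is

$$s_K=1-\sum_{p\in K}p=b_K-\langle\chi_K,x\rangle.\tag{2.2}$$

Here $\chi_K\in\{0,\pm1\}^V$ is the *characteristic vector* of $K$, and $1-b_K$ is the number of its negative entries. A slack is never the zero function, and on $S$ it takes only the values $0$ and $1$.

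By a *function* we mean an affine function on $\mathbf R^V$ with integer coefficients and integer constant term. Each has a unique *normal form*

$$f=k-\sum_{p\in T}c_p\,p,\tag{2.3}$$

where $k$ is an integer, $T$ is consistent, and the $c_p$ are positive integers. Put

$$\|f\|=\sum_{p\in T}c_p,\qquad \mu(f)=\sum_{x\in S}f(x).$$

We call $f$ *valid* if $f\ge0$ on $S$. By full dimension, a nonzero valid function has $\mu(f)\ge1$. A *decomposition* of $f$ is an expression of $f$ as a sum of slacks of bicliques, with repetitions and the empty sum allowed. If one exists, $f$ is *decomposable*.

Let $K$ and $L$ be bicliques with $r\in K$ and $\bar r\in L$. By (G2), each member of $K-\{r\}$ is adjacent to each member of $L-\{\bar r\}$. These two sets are therefore disjoint, their union $M$ is a biclique, and

$$s_K+s_L=s_M.\tag{2.4}$$

We say that $K$ and $L$ *merge* into $M$. The vertex of $r$ shows that $M$ is not strong. Conversely, suppose every member of a biclique $M$ is adjacent to $r$ or $\bar r$. Let $K$ consist of $r$ and its neighbors in $M$, and let $L$ consist of $\bar r$ and the rest of $M$. Then $K$ and $L$ merge into $M$. Thus *a biclique is the result of a merge if and only if it is not strong.*

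**Lemma 2.1:**

(i) *A decomposable function with normal form* (2.3) *has a decomposition into exactly $k$ terms, in which each $p\in T$ occurs in exactly $c_p$ bicliques and no other literal occurs.*

(ii) *A biclique is strong if and only if its slack has no decomposition with two or more terms.*

(iii) *A decomposable function is a sum of slacks of strong bicliques.*

(Proof) (i) Start with any decomposition. As long as two complementary literals occur, they lie in different terms, and we merge those terms. The number of terms drops, so the process stops. The literals that remain form a consistent set, so collecting terms gives the normal form.

(ii) If $M$ is not strong, (2.4) is a decomposition of $s_M$ with two terms. Conversely, apply the process in (i) to a decomposition of $s_M$ with at least two terms. It ends with the single term $s_M$. Hence $M$ results from the last merge and is not strong.

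(iii) A decomposition of $f$ has at most $\mu(f)$ terms. In a longest one, every biclique is strong by (ii). □

### 2.3. Perfect bidirected graphs

Let $\mathcal S(G)$ be the set of strong bicliques, and put

$$Q(G)=\{x\mid x\in\mathbf R^V,\ s_K(x)\ge0\ \ (K\in\mathcal S(G))\}.$$

By Lemma 2.1(iii), all biclique inequalities hold on $Q(G)$, including the bounds $0\le x_v\le 1$ and the arc inequalities. So the integral points of $Q(G)$ are exactly the solutions.

The graph $G$ is *perfect* ([10]) if, for every $c\in\{0,\pm1\}^V$, both programs of the dual pair

$$\max\{\langle c,x\rangle\mid x\in Q(G)\},\qquad
\min\Big\{\sum_{K\in\mathcal S(G)}b_K\lambda_K\ \Big|\ \lambda\ge\mathbf 0,\ \sum_{K\in\mathcal S(G)}\lambda_K\chi_K=c\Big\}\tag{2.5}$$

have integral optimal solutions. (Integrality is left implicit in [1]; without it, linear programming duality would make every graph perfect. The dual constraint is written there with $\ge c$. This gives the same notion, since any surplus can be absorbed by the inequalities $x_v\ge0$, which are sums of strong biclique inequalities.)

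Let $z$ be the maximum of $\langle c,x\rangle$ on $S$. An integral dual solution of value $z$ is the same thing as an expression of $z-\langle c,x\rangle$ as a sum of slacks of strong bicliques. The other valid functions with the same linear part are obtained by adding copies of $s_\emptyset=1$. By Lemma 2.1(iii), the definition therefore reads:

$$G\text{ is perfect}\iff\text{every valid }f\text{ with all }c_p=1\text{ in (2.3) is decomposable.}\tag{2.6}$$

**Lemma 2.2:** *$G$ is perfect if and only if every valid function is decomposable.*

(Proof) The "if" part is contained in (2.6). Let $G$ be perfect, and let $f$ be valid with normal form (2.3). We use induction on $\|f\|$. By (2.6) we may assume that $c_p\ge2$ for some $p\in T$.

The function $f+p$ is valid, has the same set $T$, and has smaller norm. Hence it is decomposable, and by Lemma 2.1(i) it has a decomposition containing a term $s_K$ with $p\in K\subseteq T$. At a solution where $p=0$ we have $s_K\le f+p=f$. At a solution where $p=1$ we have $s_K=0\le f$. Thus $f-s_K$ is valid.

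Since $K\subseteq T$, we have $\|f-s_K\|=\|f\|-|K|<\|f\|$. So $f-s_K$ is decomposable, and therefore $f$ is too. □

## 3. Horn Matrices

We recall the terminology of [1] and [2]. A $\{0,\pm1\}$-matrix $A$ is *Horn* if no row has more than one entry $-1$. Let $D_A$ be the directed graph on $V$ with an arc from $v$ to $w$ whenever some row has $+1$ in column $v$ and $-1$ in column $w$. Let $U_v$ be the set of vertices reachable from $v$ in $D_A$, including $v$ itself.

A Horn matrix is *reduced* if $D_A$ has no directed cycle. It is *non-reconverging* if no row has $+1$ in two columns of the same set $U_v$. It has *no forced zero* if some point of $P(A)$ is positive in every coordinate. We will not need this last condition.

**Lemma 3.1:** *If $A$ is a non-reconverging reduced Horn matrix, then $P_I(A)$ is full-dimensional.*

(Proof) Since $A$ is Horn, $\mathbf 0\in P(A)$. The incidence vector of each $U_v$ is also in $P(A)$: a row has at most one $+1$ in $U_v$, and if it has one, then its $-1$, if any, lies in $U_v$ as well. In a topological order of $D_A$, these $n$ vectors form a triangular matrix with unit diagonal. □

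## 4. Perfect $\{0,\pm1\}$-Matrices

Suppose that $P_I(A)$ is full-dimensional. By (2.1), Section 2 applies to $G=G_A^*$. Let $\mathcal R$ consist of the rows of $A$ and the trivial bicliques. All members of $\mathcal R$ are bicliques of $G$, and

$$P(A)=\{x\mid s_K(x)\ge0\ \ (K\in\mathcal R)\}.\tag{4.1}$$

**Lemma 4.1:** *$A$ is perfect if and only if every valid function is a sum of slacks of members of $\mathcal R$.*

(Proof) If every valid function is such a sum, then every valid function is nonnegative on $P(A)$. The rational polytope $P_I(A)$ is defined by inequalities $f\ge0$ with $f$ valid, so $P(A)=P_I(A)$.

Conversely, let $P(A)=P_I(A)$ and let $f$ be valid. We use induction on $\mu(f)$. The zero function is the empty sum, so assume $f\neq0$, and put $Z=\{x\in S\mid f(x)=0\}$.

We claim that $s_K$ vanishes on $Z$ for some $K\in\mathcal R$. This is clear if $Z$ is empty. Otherwise $f$ is nonconstant, is nonnegative on $P(A)$, and vanishes at the barycenter $y$ of $Z$. So $y$ is a boundary point of $P(A)$, and $s_K(y)=0$ for some $K\in\mathcal R$. As $s_K\ge0$ on $Z$, the claim follows.

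On $S-Z$ we have $f\ge1\ge s_K$. Hence $f-s_K$ is valid, and $\mu(f-s_K)<\mu(f)$. The induction hypothesis completes the proof. □

Ando's theorem now follows.

**Theorem 4.2** (cf. [1, Theorem 4.3]): *Let $A$ be a non-reconverging reduced Horn matrix with no forced zero or, more generally, any $\{0,\pm1\}$-matrix for which $P_I(A)$ is full-dimensional. Then $A$ is perfect if and only if*

(i) *$G_A^*$ is perfect, and*

(ii) *the characteristic vector of every nontrivial strong biclique of $G_A^*$ is a row of $A$.*

(Proof) By Lemma 3.1, $P_I(A)$ is full-dimensional in either case.

Let $A$ be perfect. By Lemma 4.1, every valid function has a decomposition using only members of $\mathcal R$. This gives (i) by (2.6). If $K$ is strong, such a decomposition of $s_K$ has just one term, by Lemma 2.1(ii). Hence $K\in\mathcal R$, which gives (ii).

Conversely, assume (i) and (ii). By Lemmas 2.2 and 2.1(iii), every valid function is a sum of slacks of strong bicliques. By (ii) these bicliques belong to $\mathcal R$. So $A$ is perfect by Lemma 4.1. □

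## 5. Underlying Graphs

The *underlying graph* $\underline G$ of $G$ joins two vertices when a literal of one is adjacent to a literal of the other. Condition (i) of Theorem 4.2 can also be read as the perfection of $\underline{G_A^*}$, or as the integrality of $Q(G_A^*)$. These equivalences come from [12] and [8]. We include a proof so that the theorem is established here under each reading.

An undirected graph is *perfect* if the chromatic number equals the clique number in every induced subgraph. In this section only, we use Lovász's perfect graph theorem [11]: a graph is perfect if and only if every induced subgraph can be partitioned into $\alpha$ cliques, where $\alpha$ is the largest size of a stable set of that subgraph. The next lemma uses standard arguments about dominated vertices and star cutsets (cf. Chvátal [4]).

**Lemma 5.1:** *Suppose that the neighborhood of a vertex $v$ of a graph $\Gamma$ is the disjoint union of $N_1$ and $N_2$, and that every vertex of $N_1$ is adjacent to every vertex of $N_2$. Obtain $\Gamma_i$ by deleting the edges from $v$ to $N_{3-i}$. Then $\Gamma$ is perfect if and only if $\Gamma_1$ and $\Gamma_2$ are perfect.*

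(Proof) The three graphs agree outside $v$, so we need only consider vertex sets $W$ containing $v$.

Let $\Gamma$ be perfect. If $W\cap N_2=\emptyset$, then $\Gamma_1[W]=\Gamma[W]$. Otherwise an optimal coloring of $\Gamma[W-\{v\}]$ extends to $\Gamma_1[W]$ by giving $v$ the color of a vertex of $W\cap N_2$. Thus $\Gamma_1$ is perfect, and by symmetry so is $\Gamma_2$.

Now let both $\Gamma_i$ be perfect, and put $\alpha=\alpha(\Gamma[W])$ and $W_i=W-N_{3-i}$. The graph $\Gamma[W_i]=\Gamma_i[W_i]$ has a partition into at most $\alpha$ cliques. The clique $C_i$ of this partition that contains $v$ meets every stable set of size $\alpha$ in $W_i$. Every stable set in $W$ lies in $W_1$ or $W_2$, so $C=C_1\cup C_2$ meets all those of size $\alpha$. Moreover $C$ is a clique, because $C_i\subseteq N_i\cup\{v\}$. The perfect graph $\Gamma[W-C]=\Gamma_1[W-C]$ has a partition into at most $\alpha-1$ cliques, and adding $C$ gives the required partition of $W$. □

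**Theorem 5.2** (Sewell [12], Ikebe and Tamura [8]): *Let $G$ be transitively closed with $P_I(G)$ full-dimensional. The following are equivalent:* (a) *$G$ is perfect;* (b) *$Q(G)$ is integral;* (c) *$\underline G$ is perfect.*

(Proof) Let $A$ be the matrix whose rows are all the bicliques of $G$. Then $G_A^*=G$ and $P(A)=Q(G)$, so Theorem 4.2 shows that (a) and (b) are equivalent.

For a consistent set $T$, let $H_T$ be the undirected graph on $T$ with adjacency $\sim$. Call $T$ *complete* if it contains a literal of every vertex. We show that (a) and (c) are both equivalent to

$$H_T\text{ is perfect for every complete consistent set }T.\tag{5.1}$$

As in [12], the first step compares solutions with stable sets. Let $I$ be a consistent stable set of literals containing no literal of $v$. By (G1) and (G2), at least one literal of $v$ has no neighbor in $I$, and we may add it to $I$. Repeating this yields a solution at which all members of $I$ equal $1$. Conversely, the literals equal to $1$ at a solution form a stable set. Hence the maximum of $\sum_{p\in T}p$ on $S$ is $\alpha(H_T)$. By Lemma 2.1(i), the function $\alpha(H_T)-\sum_{p\in T}p$ is decomposable if and only if $H_T$ has a partition into $\alpha(H_T)$ cliques. So (a) is equivalent to (5.1) by (2.6).

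Next fix $v$. Let $N_1$ and $N_2$ be the sets of vertices having a literal adjacent to $x_v$ and to $1-x_v$, respectively. By (G1) and (G2), they satisfy the hypothesis of Lemma 5.1 in $\underline G$. The two graphs of that lemma are the underlying graphs obtained by deleting all arcs that contain $1-x_v$, or all arcs that contain $x_v$. Either deletion preserves (G1) and (G2), so we can repeat the step at each vertex in turn. The $2^n$ graphs reached at the end are, up to the names of their vertices, the graphs $H_T$ with $T$ complete. So (c) is equivalent to (5.1). □

## References

[1] K. Ando: A characterization of perfect $\{0,\pm1\}$-matrices. Report No. 715, Institute of Policy and Planning Sciences, University of Tsukuba (March 1997).

[2] E. Boros and O. Čepek: On perfect $0,\pm1$ matrices. *Discrete Mathematics* **165–166** (1997) 81–100.

[3] V. Chvátal: On certain polytopes associated with graphs. *Journal of Combinatorial Theory* **B 18** (1975) 138–154.

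[4] V. Chvátal: Star-cutsets and perfect graphs. *Journal of Combinatorial Theory* **B 39** (1985) 189–199.

[5] M. Conforti, G. Cornuéjols and C. De Francesco: Perfect $0,\pm1$ matrices. *Linear Algebra and its Applications* **253** (1997) 299–309.

[6] D. R. Fulkerson: Anti-blocking polyhedra. *Journal of Combinatorial Theory* **B 12** (1972) 50–71.

[7] B. Guenin: Perfect and ideal $0,\pm1$ matrices. *Mathematics of Operations Research* **23** (1998) 322–338.

[8] Y. T. Ikebe and A. Tamura: Perfect bidirected graphs. Report CSIM 96-03, University of Electro-Communications (May 1996).

[9] Y. T. Ikebe and A. Tamura: Polyhedral proof of a characterization of perfect bidirected graphs. *IEICE Transactions on Fundamentals* **E86-A** (2003) 1000–1007.

[10] E. L. Johnson and M. W. Padberg: Degree-two inequalities, clique facets, and biperfect graphs. *Annals of Discrete Mathematics* **16** (1982) 169–187.

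[11] L. Lovász: Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics* **2** (1972) 253–267.

[12] E. C. Sewell: Binary integer programs with two variables per inequality. *Mathematical Programming* **75** (1996) 467–476.

[13] S. Sullivant: Compressed polytopes and statistical disclosure limitation. *Tohoku Mathematical Journal* **58** (2006) 433–445. arXiv:math/0412535.

[14] A. Tamura: Perfect $(0,\pm1)$-matrices and perfect bidirected graphs. *Theoretical Computer Science* **235** (2000) 339–356.
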